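# Without Shared Labels, Repeated Matrix Games with Public Signals Are as Hard as Two-Agent Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *label-free coordination (LFC) problem*, agents are trained independently on randomly relabeled copies of a game. Treutlein et al. (2021) proved that other-play with tie-breaking is optimal in this problem. We ask whether optimality can be achieved efficiently when two agents merely repeat one common-payoff matrix game for a given number of rounds, observing a public signal that need not reveal their actions. With shared labels, it is optimal to repeat the largest entry.

We show that without shared labels these games are universal. Every finite-horizon two-agent Dec-POMDP can be converted into a repeated matrix game whose optimal LFC return is within $\varepsilon$ of its own normalized optimal return. The conversion takes time polynomial in the size, the horizon and $1/\varepsilon$. With the horizon in unary, it is therefore NEXP-complete to tell whether the total LFC return is near $0$ or at least nearly $1$, even when the symmetries are given. If the signal is just the payoff, the problem is PSPACE-complete. Unless $\mathrm{NEXP}=\mathrm{MA}$, no learning algorithm that outputs polynomial-size policies guarantees a constant fraction of the optimum, however long it trains.

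## 1 Introduction

Agents trained together by *self-play* (SP) can rely on conventions that an independently trained partner does not share. *Zero-shot coordination* asks for training methods that avoid this failure. Hu et al. (2020) proposed *other-play* (OP), which evaluates a policy after each agent's labels have been permuted by an independent random symmetry of the environment.

Treutlein et al. (2021) formalized the setting as the *LFC problem*. Using two- and three-round lever games, they showed that OP can have incompatible maximizers. They also proved that OP becomes optimal once ties are broken consistently. The return of their algorithm thus cannot be improved, but its cost might be.

In a general Dec-POMDP there is little hope for this, because SP is already intractable. The meaningful question is how much difficulty the *absence of labels* adds. One might expect that if SP is easy and the symmetries are known, then a nearly optimal label-free policy is also easy to find. We show that this fails in the worst case, already in *lever games*. In a lever game, two agents repeat one matrix game and see a deterministic public signal after each round. There is a single state, no chance move and no private observation.

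Our first result is that label-free lever games simulate all finite-horizon two-agent Dec-POMDPs, up to an arbitrarily small error and with polynomial overhead (Section 4). The unknown correspondence between the agents' labels supplies hidden state, chance moves and private observations.

Second, we determine the complexity of approximating the optimal total return when the number of rounds is given in unary (Section 5). The problem is NEXP-complete, and PSPACE-complete if agents observe only their payoff. Two rounds suffice for NP-hardness of every constant-factor approximation.

Third, we show that longer training does not help. Unless $\mathrm{NEXP}=\mathrm{MA}$, algorithms that output polynomial-size circuits cannot guarantee any constant fraction of the return of OP with tie-breaking.

The construction uses the exact number of rounds, and its gaps concern total return. We discuss this restriction in Section 6. The main text explains the results informally. Formal statements and complete proofs are in Appendices A and B.

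## 2 Related work

**Other-play.** Hu et al. (2020) express their OP objective as SP in a modified Dec-POMDP. Treutlein et al. (2021, Appendix D.5) show that no such representation on the same policy space exists in general once symmetries may exchange agents. Our simulation runs in the opposite direction, from SP in an arbitrary two-agent problem to OP in a lever game. Later work builds symmetries into networks or learns them (Muglich et al., 2022; 2025). Our lower bounds hold when the automorphism group is supplied.

**Symmetries in games.** Finding symmetries is equivalent to graph isomorphism (Kang & Kim, 2012; Tewolde et al., 2025). The closest complexity result we know is that finding a symmetry-respecting equilibrium of a one-shot team game is CLS-complete (Tewolde et al., 2025). Maximizing over player-symmetric profiles is NP-hard by the theorem of Motzkin & Straus (1965). Our hard instances have no symmetry between the agents.

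Repeated coordination without a common language goes back to Crawford & Haller (1990). Blume & Franco (2007) study a search problem of this kind with unobserved actions. When actions are observed, every two-player win–lose game with a winning pair can be won in fewer than three rounds in expectation (Kuusisto & Rönnholm, 2020). We are not aware of earlier PSPACE or NEXP lower bounds for label-free play in repeated matrix games.

**Planning and proof systems.** Finite-horizon planning is PSPACE-complete for POMDPs (Papadimitriou & Tsitsiklis, 1987) and NEXP-complete for Dec-POMDPs (Bernstein et al., 2002). Rabinovich et al. (2003) treat approximation. Those reductions rely on a state that lever games do not have.

We borrow two ideas from cryptography. One is to let the user of a stateless device carry its state in encrypted and authenticated form (see Goyal et al., 2010). The other is the algebraic manipulation detection code of Cramer et al. (2008). Our contribution is to obtain the necessary secrets from missing labels alone, in a game whose tables are fully known to both agents.

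## 3 Background

**Dec-POMDPs.** We consider two agents and rounds $t=0,\dots,H-1$. A local policy $\pi_i$ maps agent $i$'s past actions and observations to a distribution over actions. We write $J^D(\pi_1,\pi_2)$ for the expected total reward in a Dec-POMDP $D$, and $V(D)$ for its maximum. Inputs are explicit rational tables, with $H$ in unary.

A *goal problem* has states $S$, an initial state $s_0$, action sets $A_i$, observation sets $O_i$, a kernel $P(s',o_1,o_2\mid s,a_1,a_2)$ and a winning set $W\subseteq S$. Its return is $1$ if $s_H\in W$ and $0$ otherwise. It has *common observations* if $o_1=o_2$ always.

Any Dec-POMDP with rewards in $[0,1]$ can be put in this form. Sample its initial state during the first transition, and add a clock and a hidden flag to the state. In round $t$, with probability $1/(t+1)$, overwrite the flag with a bit whose mean is the current reward. The final flag then equals $1$ with probability $J^D(\pi)/H$.

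**Other-play and label-free coordination.** An *automorphism* $g\in\operatorname{Aut}(D)$ permutes agents, states, actions and observations while preserving all probabilities and rewards. It acts on policies by $(g^*\pi)_i(a\mid\tau)=\pi_{g^{-1}i}(g^{-1}a\mid g^{-1}\tau)$. For independent uniform $g_1,g_2\in\operatorname{Aut}(D)$, define
$$J^D_{\rm OP}(\pi)=\mathbb E\,J^D\big((g_1^*\pi)_1,(g_2^*\pi)_2\big),\qquad V_{\rm LF}(D)=\max_\pi J^D_{\rm OP}(\pi).$$

A *learning algorithm* $\sigma$ maps problems to distributions over joint policies. In the LFC problem, two principals run $\sigma$ on independently relabeled copies of $D$, and each contributes one agent. The expected return is denoted $U^D(\sigma)$. We use two results of Treutlein et al. (2021).

First, $\max_\sigma U^D(\sigma)=V_{\rm LF}(D)$, and OP with tie-breaking attains this value (their Section 5 and Appendix F).

Second, let $\pi^{(i)}$ be the output of principal $i$, translated back to $D$ by a fixed isomorphism for each copy. If all automorphisms fix both agents, the decomposition in their Appendix C.6 gives
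$$U^D(\sigma)=\mathbb E\,J^D_{\rm OP}\big(\pi^{(1)}_1,\pi^{(2)}_2\big).\tag{1}$$

## 4 Formalism and analysis of lever games

### 4.1 Lever games

**Definition 1 (Lever game).** A lever game $L$ consists of finite lever sets $L_1,L_2$, a reward matrix $R\colon L_1\times L_2\to[0,1]$, a surjective signal matrix $Y\colon L_1\times L_2\to\mathcal Y$, and a number of rounds $H$. The signal determines the reward. In each round the agents pull levers $\ell_1,\ell_2$, earn $R(\ell_1,\ell_2)$, and both observe $Y(\ell_1,\ell_2)$. The game is *payoff-only* if $Y=R$.

A lever game is a Dec-POMDP with one state, and $V(L)=H\max R$. Up to rescaling rewards, the two-stage lever game of Treutlein et al. is a case in which the signal reveals both levers.

### 4.2 Missing labels as secrets

**Example 2 (Dials).** Each agent sets a dial to a position in $\mathbb F_p$, and the outcome depends only on the difference of the two positions. Turning both dials equally is a symmetry. Under OP, the difference is therefore the intended difference plus a uniform offset $\theta$ that neither agent knows. The offset stays fixed during the episode, so the agents can reproduce an earlier difference by repeating their settings.

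Such an offset has three uses. Read once, it is a chance move. Added to a signal that turns with one agent's dial, it makes the signal readable by that agent alone. Finally, it is a memory. If the game announces $c=s-\theta$, the agents learn nothing about $s$. Yet they can present $s$ to the game later, by having agent 1 add $c$ to its setting.

### 4.3 Simulating a Dec-POMDP

We build one group of levers, called a *stage*, for each round of a goal problem. A stage reads the current state from one set of dials, performs a transition, and stores the next state in another set.

Three difficulties remain. Agents might alter the stored state, so we protect it with a code that detects additive changes. They might repeat a stage to uncover its secrets. But each stage unlocks the next and there are exactly as many stages as rounds, so a repetition forfeits the reward. Lastly, the matrix might have extra symmetries that destroy the link between stages. We remove these with *probe* levers that reveal almost nothing about the offsets of stages still locked.

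**Theorem 3 (Informal).** Every two-agent goal problem can be simulated, with error $\varepsilon$ and overhead polynomial in its size, its horizon and $1/\varepsilon$, by label-free play in a lever game with the same number of rounds. For problems with common observations, the lever game can be payoff-only.

The simulation translates each agent's policy separately. It therefore also preserves the cross-play value of every pair of policies of the goal problem, up to $\varepsilon$.

## 5 Limits on improving OP with tie-breaking

**Theorem 4 (Informal).** For two-agent lever games with the number of rounds in unary, distinguishing a total label-free return near $0$ from one of at least nearly $1$ has the following complexity. The lower bounds hold when the automorphism group is given.

| Lever games | Self-play | Label-free play |
|---|---|---|
| Public signal | P | NEXP-complete |
| Payoff-only | P | PSPACE-complete |
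| Public signal, two rounds | P | NP-hard |

Since $\mathrm P\ne\mathrm{NEXP}$, the first row unconditionally excludes deterministic polynomial-time approximation of $V_{\rm LF}$ within any constant factor. We also show that comparing $V_{\rm LF}$ with a threshold is in NEXP for *all* two-agent Dec-POMDPs, including those with symmetric agents. Lever games thus already have the full complexity of the two-agent LFC problem.

A learning algorithm need not compute its own value, so we give a separate statement about policies.

**Corollary 5 (Informal).** Unless $\mathrm{NEXP}=\mathrm{MA}$, no learning algorithm whose outputs are polynomial-size circuits achieves a constant fraction of $V_{\rm LF}$ in every lever game. The same holds for payoff-only games unless $\mathrm{PSPACE}=\mathrm{MA}$.

## 6 Open issues

Our games leave the agents no spare rounds, and the gap in Theorem 4 is about one unit of reward out of a self-play value of up to $H$. We do not prove that the reward *per round* of a lever game is hard to approximate within an additive constant. That problem does become NEXP-hard if the signal may depend on a round counter (Remark 16). Whether it is hard with a single state is open.

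The lever sets are also large polynomials in the size of the simulated problem. The results are worst-case statements and say nothing about particular benchmarks.

## 7 Conclusion and future work

We showed that removing shared labels can raise the complexity of a two-agent repeated matrix game from that of scanning a matrix to that of solving a Dec-POMDP. Efficient methods with approximation guarantees therefore need assumptions beyond easy self-play and known symmetries. Our games hide the agents' actions and, in the PSPACE and NEXP lower bounds, have exponentially large symmetry groups. Restricting either feature is a natural starting point for positive results.

# Appendix

Appendix A states and proves the formal version of Theorem 3. Appendix B does the same for Theorem 4 and Corollary 5.

## A Lever games simulate goal problems

**Theorem 6.** Let $D$ be a two-agent goal problem with $H$ rounds, and let $\varepsilon\in(0,1)$ be rational. In time polynomial in the input size and $1/\varepsilon$, one can construct a lever game $L$ with $H$ rounds, together with generators of $\operatorname{Aut}(L)$, such that:

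1. $\operatorname{Aut}(L)\cong\mathbb F_p^{7H}$ for a prime $p$, and every automorphism fixes both agents.
2. There are maps $\Lambda_i$ from local policies of $D$ to local policies of $L$ with $\big|J^L_{\rm OP}(\Lambda_1\pi_1,\Lambda_2\pi_2)-J^D(\pi_1,\pi_2)\big|\le\varepsilon$ for all $\pi_1,\pi_2$.
3. $|V_{\rm LF}(L)-V(D)|\le\varepsilon$.

If $D$ has common observations, $L$ can be chosen payoff-only.

### A.1 Construction

Let $m=|S||O_1||O_2|$, and let $p$ be the least prime with
$$p\ge (Hm+5H^2)/\varepsilon.$$
Write $\mathbb F=\mathbb F_p$ and identify $S,O_1,O_2$ with subsets of $\mathbb F$.

Round the probabilities in each $P(\cdot\mid s,a_1,a_2)$ down to multiples of $1/p$, and give the remaining mass to one outcome in its support. Call the resulting goal problem $D_p$. Its transitions can be written as
$$(s',o_1,o_2)=\operatorname{step}(s,a_1,a_2,\xi),\qquad \xi\text{ uniform in }\mathbb F.$$
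Each transition changes by at most $m/p$ in total variation. Hence, for all $\pi$,
$$|J^{D_p}(\pi)-J^D(\pi)|\le Hm/p.\tag{2}$$

For $s\in S$ and $r\in\mathbb F$, let $\operatorname{Enc}(s,r)=(s,r,r^3+sr)$. Let $C\subseteq\mathbb F^3$ be the set of these codewords, so that $|C|\le p^2$.

**Lemma 7 (Cramer et al., 2008).** For $s\in S$, $\Delta\in\mathbb F^3\setminus\{0\}$ and uniform $r\in\mathbb F$, we have $\Pr[\operatorname{Enc}(s,r)+\Delta\in C]\le2/p$.

*Proof.* Membership in $C$ implies
$$3\Delta_2r^2+(3\Delta_2^2+\Delta_1)r+\Delta_2^3+(s+\Delta_1)\Delta_2-\Delta_3=0.$$
If $\Delta_2\neq0$, the leading coefficient is nonzero because $p>3$. Otherwise the polynomial is $\Delta_1r-\Delta_3$, which is also nonzero. In both cases it has at most two roots. ∎

**Coordinates.** For $j=0,\dots,H-1$, take disjoint sets of seven coordinates,
$$N_j=\{\nu_j,\rho_j,\kappa_{j,1},\kappa_{j,2}\}\cup B_{j+1},$$
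where $B_{j+1}$ is an ordered *block* of three coordinates. Put $B_0=\emptyset$ and $I=\bigcup_jN_j$. The coordinate $\nu_j$ will supply the chance move, and $\rho_j$ the randomness of the code. The coordinate $\kappa_{j,i}$ will mask agent $i$'s observation, and $B_{j+1}$ will store the next state.

**Levers.** Each lever has a *type* and a *position*. Agent $i$ has two kinds:

- a *stage-$j$ lever* for each type $(j,a)$ with $a\in A_i$ and each position $v\in\mathbb F^{B_j\cup N_j}$;
- a *probe* for each type $\iota\in I$ and each position $v\in\mathbb F^{\{\iota\}}$.

For a pair of levers with positions $v_1,v_2$, let $d=v_1-v_2$ on the coordinates they share.

**Messages.** Each pair of levers produces a *message* by the following rules.

(a) If at least one lever is a probe, the message is $(\mathsf{probe},\text{type}_1,\text{type}_2,b)$. Here $b=d(\iota)$ if the levers share a coordinate $\iota$ and $d(\iota)\in\{0,1\}$. Otherwise $b=*$.

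(b) If the types are $(j,a_1)$ and $(j,a_2)$, and either $j=0$ or $d|_{B_j}\in C$, then stage $j$ *fires*. Let $s=s_0$ if $j=0$, and otherwise let $s$ be the first entry of $d|_{B_j}$. Set
$$(s',o_1,o_2)=\operatorname{step}(s,a_1,a_2,d(\nu_j)),\qquad c=\operatorname{Enc}(s',d(\rho_j))-d|_{B_{j+1}}.$$
For $j<H-1$, the message is $(j,c)$. For $j=H-1$, it is $\mathsf{win}$ if $s'\in W$ and $\mathsf{fail}$ otherwise.

(c) In all other cases, the message is $\mathsf{fail}$.

**Rewards and signals.** The message $\mathsf{win}$ has reward $1$. The other messages receive pairwise distinct, equally spaced rational rewards in $[0,1/p]$. The signal consists of the message and, when a stage $j<H-1$ fires, the two values
$$y_i=o_i+v_i(\kappa_{j,i}),\qquad i=1,2.$$

If $D$ has common observations, we omit $y_1,y_2$ and use the message $(j,c,o_1)$ in place of $(j,c)$. Signals and rewards then determine each other, so this variant is payoff-only.

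Agent $i$ has at most $H|A_i|p^{10}+7Hp$ levers. The tables can thus be written down in the claimed time.

### A.2 Automorphisms

The group $G=\mathbb F^I$ acts on levers by translating positions. It acts on signals by fixing the message and adding $g(\kappa_{j,i})$ to $y_i$.

**Lemma 8.** $\operatorname{Aut}(L)=G$.

*Proof.* Messages depend only on types and differences, and $y_i$ is translated along with $v_i(\kappa_{j,i})$. So every $g\in G$ is an automorphism. The action is faithful on probes.

Conversely, let $\phi$ be an automorphism. It preserves rewards and hence messages. If $\phi$ exchanged the agents, each row would contain the same set of messages as some column. But the row of a probe contains probe messages with different second types, whereas all probe messages in a column have the same second type. So $\phi$ fixes the agents.

Pairing any lever with a probe shows that $\phi$ preserves types. On the probes of type $\iota$, it therefore acts by permutations $\alpha_1,\alpha_2$ of $\mathbb F$, one for each agent. Rule (a) gives, for all $z\in\mathbb F$,
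$$\alpha_1(z)-\alpha_2(z)=0,\qquad \alpha_1(z+1)-\alpha_2(z)=1.$$
Since $p$ is prime, both permutations are translation by the same element, which we call $g(\iota)$.

Now pair a stage lever of position $v$ with the other agent's probe of type $\iota$ at position $v(\iota)$. The message has $b=0$, so the image of the stage lever has coordinate $v(\iota)+g(\iota)$. Hence $\phi$ agrees with $g$ on all levers. Since $Y$ is surjective, it also agrees with $g$ on observations. ∎

We can now describe play under OP explicitly. Agent $i$'s policy selects a lever with a *nominal* position $\hat v_i$, and the actual position is $\hat v_i+g_i$. The vector $\theta=g_1-g_2$ is uniform in $\mathbb F^I$. On shared coordinates,
$$d=\hat d+\theta,\qquad\text{where }\hat d=\hat v_1-\hat v_2.$$

Agent $i$'s policy receives the signal translated by $-g_i$. It sees the message unchanged. In place of $y_i$ it sees $o_i+\hat v_i(\kappa_{j,i})$. In place of its partner's value it sees $w_i$, where
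$$w_1=o_2+\hat v_2(\kappa_{j,2})-\theta(\kappa_{j,2}),\qquad w_2=o_1+\hat v_1(\kappa_{j,1})+\theta(\kappa_{j,1}).\tag{3}$$
Thus the rewards and the inputs to both policies depend on $(g_1,g_2)$ only through $\theta$.

### A.3 Lifting policies

Define $\Lambda_i\pi_i$ as follows. In round $t$, agent $i$ draws an action $a_i$ from $\pi_i$, using its past actions in $A_i$ and its past values $o_i$. It pulls a lever of type $(t,a_i)$. Its nominal position is zero, except that for $t\geq1$ agent 1 puts the previous round's value $c_{t-1}$ on $B_t$. Since $\hat v_i(\kappa_{t,i})=0$, the agent reads $o_i$ directly from its signal. On histories not of this form, the policy is arbitrary.

**Lemma 9.** $\;J^{D_p}(\pi)\le J^L_{\rm OP}(\Lambda_1\pi_1,\Lambda_2\pi_2)\le J^{D_p}(\pi)+H/p$.

*Proof.* Stage $0$ fires in round $0$. Suppose stage $t-1$ fires in round $t-1$ and produces the state $s_t$. Then
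$$c_{t-1}=\operatorname{Enc}(s_t,\theta(\rho_{t-1}))-\theta|_{B_t}.$$
In round $t$ we therefore have $d|_{B_t}=\operatorname{Enc}(s_t,\theta(\rho_{t-1}))$, so stage $t$ fires from state $s_t$.

The chance moves $\theta(\nu_t)$ are independent and uniform. The states, actions and observations thus have the law of $\pi$ in $D_p$, and $\mathsf{win}$ occurs with probability $J^{D_p}(\pi)$. All other rewards sum to at most $H/p$. ∎

### A.4 No policy does much better

**Lemma 10.** Every joint policy $\pi$ of $L$ satisfies $J^L_{\rm OP}(\pi)\le V(D_p)+5H^2/p$.

*Proof.* No automorphism exchanges the agents. We may therefore condition on their private coins and assume that both policies are deterministic. The only remaining randomness is $\theta$.

*Step 1: stages cannot be skipped.* We define a *sealed process* with a counter $f_t$, starting from $f_0=0$. In round $t$, call $B_j$ *sealed* if $j>f_t$. The process follows the rules of $L$ with two changes:

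- A stage $j$ whose block $B_j$ is sealed does not fire, and the message is $\mathsf{fail}$.
- A probe message whose shared coordinate lies in a sealed block has $b=*$.

If stage $j$ fires in round $t$, set $f_{t+1}=\max(f_t,j+1)$. Otherwise set $f_{t+1}=f_t$.

Round $u$ of this process reads $\theta$ on a block $B_j$ only if $j\le f_{u+1}$. So changing $\theta$ on the blocks that are sealed in round $t$ changes nothing before round $t$. Conditional on the history before round $t$, these blocks are therefore uniform.

That history determines the nominal levers of round $t$. The first change to the rules thus affects round $t$ with conditional probability at most $|C|/p^3\le1/p$. The second affects it with conditional probability at most $2/p$. At most one of them is relevant to a given pair of levers. Run with the same $\theta$, the sealed process and the true process hence coincide except with probability at most $2H/p$.

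In the sealed process, $f_{t+1}\le f_t+1$, with equality only if stage $f_t$ fires. So $\mathsf{win}$ can occur only in the last round, and only if stage $t$ fires in round $t$ for every $t$. Total rewards lie in $[0,H]$, and so
$$J^L_{\rm OP}(\pi)\le\Pr\nolimits_{\rm sealed}[\mathsf{win}]+H/p+2H^2/p.\tag{4}$$
The rest of the proof concerns the sealed process.

*Step 2: faithful play reveals only the observations.* Call round $0$ *faithful* if both agents choose stage $0$. For $t\ge1$, call round $t$ faithful if all earlier rounds are faithful, both agents choose stage $t$, and
$$\Delta^{(t)}:=\hat d_t|_{B_t}-\hat d_{t-1}|_{B_t}-c_{t-1}$$
is zero. Subscripts here denote rounds.

Suppose stage $t-1$ fired in round $t-1$, producing the state $s_t$ with code randomness $r_t=d_{t-1}(\rho_{t-1})$. If both agents choose stage $t$ in round $t$, the definition of $c_{t-1}$ gives
$$d_t|_{B_t}=\operatorname{Enc}(s_t,r_t)+\Delta^{(t)}.\tag{5}$$
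By induction, stage $t$ fires from state $s_t$ in every faithful round $t$. In particular, the definition above makes sense.

Whether round $t$ is faithful is determined by $\theta$ on $N_0\cup\dots\cup N_{t-1}$. If it is, these coordinates also determine $s_t$ and the nominal levers of round $t$. Condition on them and put $\xi_t=d_t(\nu_t)$. The map
$$\theta|_{N_t}\longmapsto Z_t=(\xi_t,\ r_{t+1},\ c_t,\ w_{t,1},\ w_{t,2})\in\mathbb F^7$$
is a bijection. Indeed, by rule (b) and (3), each component is, up to sign, a new part of $\theta|_{N_t}$ plus a function of the earlier components. So $Z_t$ is conditionally uniform. Some components are unused in the last round and in the payoff-only variant, which does not affect the argument.

Consequently, up to and including the choice of levers in the first unfaithful round, the process has the same law as the following experiment.

- Draw $Z_0,\dots,Z_{H-1}$ independently and uniformly.
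- Run $D_p$ with the chance moves $\xi_t$, using the actions named in the types of the agents' levers.
- After round $t<H-1$, give agent $i$ the signal formed from $t$, $c_t$, $w_{t,i}$, its observation $o_i$ and its own nominal position.

In this experiment, the variables $r_t$ influence neither the states nor the agents' choices.

*Step 3: tampering is detected.* Suppose $t$ is the first unfaithful round. If the agents do not both choose stage $t$, then $\mathsf{win}$ is impossible by Step 1. Otherwise $t\geq1$ and $\Delta^{(t)}\ne0$. By Step 2, $r_t$ is uniform conditional on this event and on $(s_t,\Delta^{(t)})$. By (5) and Lemma 7, stage $t$ fires with conditional probability at most $2/p$. These events are disjoint for different $t$, so
$$\Pr[\mathsf{win}\text{ and some round is unfaithful}]\le2/p.$$

*Step 4: faithful play is a policy of $D_p$.* In the experiment of Step 2, condition on all $c_t$ and $w_{t,i}$. The chance moves remain independent and uniform. Each agent's lever is now a function of its own past observations $o_i$.

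Define a local policy of $D_p$ by playing the action named in that lever's type. Wherever this is undefined, play arbitrarily. On runs in which every round is faithful, these two local policies produce the same final state as the experiment. Hence
$$\Pr[\mathsf{win}\text{ and every round is faithful}]\le V(D_p).$$

Combining Steps 3 and 4 with (4) gives
$$J^L_{\rm OP}(\pi)\le V(D_p)+(2+H+2H^2)/p\le V(D_p)+5H^2/p.\qquad∎$$

*Proof of Theorem 6.* Part 1 is Lemma 8, with the unit vectors of $\mathbb F^I$ as generators. Part 2 follows from Lemma 9, (2) and the choice of $p$. It implies $V_{\rm LF}(L)\ge V(D)-\varepsilon$. Lemma 10 and (2) give $V_{\rm LF}(L)\le V(D)+\varepsilon$. ∎

## B Complexity of label-free coordination

### B.1 Hard goal problems

We use three published results.

**(F1)** Every language in NEXP has a probabilistic polynomial-time oracle verifier with the following properties. On members, some oracle makes it accept with probability $1$. On non-members, every oracle makes it accept with probability at most $1/2$ (Babai et al., 1991).

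**(F2)** Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992).

**(F3)** For every constant $\gamma\in(0,1)$, it is NP-hard to distinguish explicitly given two-prover one-round games of value $1$ from those of value at most $\gamma$ (Arora et al., 1998; Raz, 1998).

The next lemma expresses (F1) and (F2) with polynomially many states. Its techniques are known: fingerprinting for space-bounded verifiers (Lipton, 1990; Condon, 1991; Feige & Shamir, 1992) and the consistency test of Fortnow et al. (1994). We include a proof for the exact form we need.

**Lemma 11.** For every language in NEXP there is a polynomial-time map $x\mapsto D_x$ to goal problems such that $V(D_x)=1$ for members and $V(D_x)\le2^{-|x|}$ for non-members. For languages in PSPACE, $D_x$ can be taken to have common observations.

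*Proof.* The environment follows a fixed schedule and passes strings one symbol per round. Failed checks are recorded in a hidden flag and are never announced.

*Audits.* Suppose a string $w$ of fixed polynomial length passes between the environment and agent 1. We describe how the environment checks a polynomial-time predicate of $(x,w)$.

Take a one-tape machine for the predicate. Pad its computation to a fixed polynomial number of steps, and its configurations to a fixed polynomial length $N$. Fix a polynomially bounded prime $q$ exceeding both $2N$ and the alphabet size. The environment draws a secret uniform $z\in\mathbb F_q$. The *fingerprint* of a configuration $(b_1,\dots,b_N)$ is $\sum_kb_kz^k$.

As $w$ passes, the environment computes the fingerprint of the initial configuration. Agent 1 then dictates all configurations of the computation. The environment checks that each is well formed, that the first has the stored fingerprint, and that the last is accepting. Using a window of three symbols, it also computes the fingerprint of each configuration's successor and compares it with that of the next dictated configuration.

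This needs a constant number of counters, symbols and field elements, and thus polynomially many states. If the predicate holds, the true computation passes. If it fails, every well-formed accepting dictation leads to a comparison of two different strings. The dictation is independent of $z$, so it passes with probability at most $N/q\le1/2$.

*A trial for PSPACE.* Both agents observe the coins of the verifier in (F2). Agent 1 supplies the prover's messages, and agent 2 has a single action. An audit checks that the transcript is accepting. Members can pass with certainty. Non-members fail with probability at least $1/4$. Put $Q=2$ in this case.

*A trial for NEXP.* We may assume that the verifier in (F1) makes exactly $Q\ge2$ queries of equal length, each with a one-bit answer. The environment draws a secret uniform $k\in\{1,\dots,Q\}$ and shows the verifier's coins to agent 1 only.

Agent 1 dictates the $Q$ queries in interleaved order: all first bits, then all second bits, and so on. After each batch, the environment shows agent 2 the bit belonging to query $k$. The timing thus reveals nothing about $k$. Agent 1 then dictates $Q$ answers, and agent 2 gives one answer. The environment compares the latter with answer $k$. It also audits that the coins, queries and answers form an accepting run.

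Members pass with certainty when both agents follow the accepting oracle. For a non-member, fix deterministic strategies. Agent 2's strategy defines an oracle, with which the verifier rejects on at least half of its coin sequences. For such coins there are two cases. If agent 1 does not describe an accepting run, the audit fails with probability at least $1/2$. If it does, one of its answers differs from the oracle, and the comparison fails with probability at least $1/Q$. So the trial fails with probability at least $1/(2Q)$.

*Repetition.* Run $2Q|x|$ trials in sequence with fresh randomness, and let the agents win if all trials pass. Conditional on the complete history of earlier trials, deterministic policies induce a pair of strategies for the next trial. A non-member therefore wins with probability at most $(1-1/(2Q))^{2Q|x|}\le2^{-|x|}$. ∎

### B.2 Upper bounds

Both lemmas in this subsection allow automorphisms that exchange the agents.

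The *realization plan* of a local policy records, for each local history followed by an action, the product of the policy's action probabilities along it. The plans form a polytope described by nonnegativity and flow constraints. This polytope is the convex hull of the deterministic plans, and $J$ is bilinear in the two agents' plans (von Stengel, 1996). The plan of $(g^*\pi)_i$ is a coordinate permutation of the plan of $\pi_{g^{-1}i}$.

**Lemma 12.** Given a two-agent Dec-POMDP $D$ with unary horizon and a rational $\lambda$, deciding whether $V_{\rm LF}(D)\ge\lambda$ is in NEXP.

*Proof.* By the remarks above, $J_{\rm OP}$ is a quadratic form in the pair of plans. Its coefficients and the constraints can be written down in exponential time, by enumerating all histories and automorphisms. Deciding whether a rational quadratic polynomial reaches a rational threshold on a rational polyhedron is in NP (Vavasis, 1990). We apply this to an instance of exponential size. ∎

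**Lemma 13.** For a payoff-only lever game, $V_{\rm LF}$ can be computed within additive error $\eta$ in space polynomial in the input size and $1/\eta$.

*Proof.* For deterministic joint policies $\pi,\pi'$, let
$$X(\pi,\pi')=\mathbb E\,J\big((g_1^*\pi)_1,(g_2^*\pi')_2\big)\in[0,H].$$
Let $\mu$ be a distribution over deterministic joint policies. By bilinearity, the mean of $X$ under $\mu\otimes\mu$ is the OP value of a policy whose plans are the $\mu$-averages. Every pair of plans arises in this way. So $V_{\rm LF}$ is the maximum of this mean over $\mu$.

We use the standard grid approximation for quadratic forms on a simplex (cf. Bomze & de Klerk, 2002). Put $K=\lceil H/\eta\rceil$ and
$$V_K=\max_{\pi^1,\dots,\pi^K}\frac1{K^2}\sum_{k,l}X(\pi^k,\pi^l),$$
where the $\pi^k$ are deterministic. Then $V_K\le V_{\rm LF}$. Sampling the $\pi^k$ independently from an optimal $\mu$ and dropping the nonnegative diagonal terms gives $V_K\ge(1-1/K)V_{\rm LF}\ge V_{\rm LF}-\eta$.

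It remains to compute $V_K$. A deterministic local policy can be regarded as a map from reward sequences to levers. Automorphisms preserve rewards, so both policies always receive the true reward sequence. The objective is a sum over reward sequences $h$ of length $H$. The term for $h$ is its total reward times the fraction of tuples $(k,l,g_1,g_2)$ that produce it.

This term depends only on the $2K$ levers prescribed at each proper prefix of $h$. It can be computed in polynomial space by enumerating the tuples. Hence $V_K$ is computed by a depth-first recursion over $H$ rounds that alternately maximizes over $2K$ levers and sums over the next reward. All numbers that occur have polynomially many bits. ∎

### B.3 Main results

For $\delta>0$, define the promise problem $\mathrm{Gap}_\delta$ as follows. The input is a lever game $L$ of description length $n$, with $H$ in unary. With $\gamma=\min\{1/4,n^{-\delta}\}$, the task is to distinguish $V_{\rm LF}(L)\ge1-\gamma$ from $V_{\rm LF}(L)\le\gamma$.

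**Theorem 14.** There is $\delta>0$ such that $\mathrm{Gap}_\delta$ is NEXP-complete and its restriction to payoff-only games is PSPACE-complete. For every constant $\gamma\in(0,1/2)$, distinguishing $V_{\rm LF}\ge1-\gamma$ from $V_{\rm LF}\le\gamma$ is NP-hard for lever games with two rounds. All three lower bounds hold when generators of $\operatorname{Aut}(L)$ are given and this group is abelian and fixes both agents.

*Proof.* Membership follows from Lemma 12, and from Lemma 13 with $\eta=1/4$.

For hardness, fix a complete language for NEXP or PSPACE, and consider inputs with $|x|\ge6$. Apply Lemma 11, and then Theorem 6 with $\varepsilon=1/(8|x|)$. This gives a lever game $L_x$, payoff-only in the PSPACE case, with
$$V_{\rm LF}(L_x)\ge1-\frac1{4|x|}\ \text{ for members},\qquad V_{\rm LF}(L_x)\le\frac1{4|x|}\ \text{ for non-members}.\tag{6}$$
For both languages, its description length is at most $|x|^c$ for some constant $c$. So $\delta=1/c$ works.

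A two-prover one-round game is a goal problem with $H=2$. The first transition stores the pair of questions in the state and shows each agent its own question. The second transition checks the answers. The last claim now follows from (F3) and Theorem 6, each with error at most $\gamma/2$. ∎

A *policy circuit* maps a local history and random bits to a lever. Invalid outputs are read as a default lever. Recall that MA is the class of languages with polynomial-length proofs that can be checked in randomized polynomial time.

**Corollary 15.** Let $\alpha>0$ be a constant, and let $\sigma$ be a learning algorithm with no bound on its running time. Suppose that on every relabeling of a lever game, $\sigma$ outputs local policies computed by policy circuits of polynomial size. If $U^L(\sigma)\ge\alpha V_{\rm LF}(L)$ for all lever games $L$, then $\mathrm{NEXP}=\mathrm{MA}$. If these assumptions hold for all payoff-only games, then $\mathrm{PSPACE}=\mathrm{MA}$.

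*Proof.* We give an MA protocol for the language in (6). The proof string is a pair of policy circuits for $L_x$. The verifier estimates their OP value within $\alpha/10$ by sampling $g_1,g_2\in\mathbb F^I$ and simulating the game. Polynomially many samples suffice, since returns lie in $[0,H]$. It accepts if the estimate is at least $\alpha/2$.

For a member, $U^{L_x}(\sigma)\ge3\alpha/4$. By (1), some pair of local policies output by $\sigma$, translated back to $L_x$, has OP value at least $3\alpha/4$. Translating labels adds only polynomial size to the circuits, so a convincing proof string exists.

For a non-member with $|x|\ge\max\{6,1/\alpha\}$, every pair of circuits has OP value at most $\alpha/4$. The finitely many shorter inputs are handled by a table. The language is thus in MA, and the claim follows from $\mathrm{MA}\subseteq\mathrm{PSPACE}\subseteq\mathrm{NEXP}$. ∎

**Remark 16 (Reward per round with a clock).** Let $L$ come from Theorem 6 with $H\ge2$. Let $L'$ have the same levers and rewards, $H-1+M$ rounds, and the round number as its state. Its signals are those of $L$ in rounds $0,\dots,H-2$ and blank afterwards. Automorphisms fix the clock, so the proof of Lemma 8 again gives $\operatorname{Aut}(L')=G$.

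The levers of any one of the last $M$ rounds can be generated by a policy for the last round of $L$, since the agents receive no further information. Each of these rounds therefore has expected reward at most $V(D)+\varepsilon$. Lifted optimal policies that repeat their last lever earn at least $V(D)-\varepsilon$ in each of them. So the optimal label-free reward per round of $L'$ is within $\varepsilon+H/M$ of $V(D)$. Take $M=\lceil H/\varepsilon\rceil$. By Lemma 11, for every constant $\gamma\in(0,1/2)$, it is then NEXP-hard to distinguish a reward per round of at least $1-\gamma$ from one of at most $\gamma$.
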